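# The residual bootstrap for the Lasso in growing dimension: random limit and an exact criterion for consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unmodified residual bootstrap for the Lasso when the dimension, the regression parameter and the penalty all vary with the sample size. We show that the bootstrap distribution of the entire coefficient vector is approximated by an explicit random measure. This extends the fixed-dimensional theorem of Chatterjee and Lahiri to effective dimension $o(\sqrt n)$, an optimal order, and covers sparse models with $p\gg n$. We then prove that the bootstrap is consistent if and only if an explicit nonrandom index tends to zero. No irrepresentable or minimum signal condition is assumed. Sign consistency of the Lasso turns out to be neither necessary nor sufficient for consistency of the bootstrap.

*AMS Subject Classification:* Primary: 62J07; Secondary: 62G09, 62E20.

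*Keywords and Phrases:* Bootstrap consistency; High-dimensional regression; Random measure; Wasserstein distance.

## 1 Introduction

Let the responses follow the linear model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with nonrandom covariates $x_i\in\mathbb R^p$ and iid errors. We allow $p$, $\beta$ and the $x_i$ to depend on $n$. For a penalty $\lambda_n\ge0$, the Lasso of [Tib96] is
$$\hat\beta_n\in\operatorname*{argmin}_{u\in\mathbb R^p}\ \sum_{i=1}^n(y_i-x_i'u)^2+\lambda_n\|u\|_1.\tag{1.2}$$

For fixed $p$ and $\beta$, and $\lambda_n/\sqrt n\to\lambda_0<\infty$, the limit law of the Lasso was found in [KF00]. In the same setting, Chatterjee and Lahiri [CL10, Theorem 3.1] proved that the residual bootstrap distribution converges to a random measure. They deduced that the bootstrap fails exactly when $\lambda_0>0$ and $\beta$ has a zero component. They left aside parameters that move with $n$.

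Much of the later work changes the resampling scheme; see [CL11], [Zho14], [Cam15] and [DL19]. Bootstraps of Lasso-type estimators under moving parameters are examined in [CaL] and [GP19]. The closest results in growing dimension are [DCL19] and [CD26]. The first proves that the unmodified bootstrap is valid for finitely many contrasts, with higher order accuracy, under irrepresentable and minimum signal conditions. The second treats the whole active subvector in generalized linear models with $o(n^{(1-4\tau)/3})$ nonzero coefficients, where $\lambda_n\asymp n^{1/2+\tau}$. Both give sufficient conditions, and both rely on the Lasso selecting the true model.

In this paper we obtain the random limit in growing dimension with no assumption on model selection, and we determine exactly when the bootstrap is consistent. The main step is a dimension-free, two-sided estimate of the distance between the random limit and its target. To our knowledge, no necessary and sufficient condition was previously available in growing dimension.

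The criterion is informative even for fixed $p$. If $\sqrt n\ll\lambda_n\ll n$, then for almost every limiting Gram matrix the bootstrap is consistent at every fixed $\beta$, including those at which the Lasso selects a wrong model. We also show that, for strong signals, bootstrap ellipsoids err on the conservative side when the bootstrap is inconsistent.

Section 2 sets up the bootstrap. Section 3 contains the main theorem and its corollaries, and Section 4 the proofs.

## 2 Description of the bootstrap method

Let $X$ be the matrix with rows $x_i'$. Following [Fre81], draw $e^*=(e_1^*,\dots,e_n^*)'$ with replacement from the residuals $y_i-x_i'\hat\beta_n$, centered at their mean. Let $\beta_n^*$ solve (1.2) for the response $X\hat\beta_n+e^*$, with the same $\lambda_n$. Ties in (1.2) are broken by any measurable rule. Put
$$T_n=\sqrt n(\hat\beta_n-\beta),\qquad T_n^*=\sqrt n(\beta_n^*-\hat\beta_n).$$
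Write $G_n$ for the law of $T_n$ and $\hat G_n$ for the law of $T_n^*$ given the data. Let $\varrho$ and $W_2$ be the Prohorov and quadratic Wasserstein distances for the Euclidean norm on $\mathbb R^p$, with no normalization by the dimension. We call the bootstrap *consistent* if $\varrho(\hat G_n,G_n)\to0$ in probability.

It is convenient to rescale. Set
$$Z=X/\sqrt n,\qquad C=Z'Z,\qquad\theta=\sqrt n\,\beta,\qquad\ell=\lambda_n/(2\sqrt n),$$
let $z_j$ be the $j$-th column of $Z$, and define
$$U(b,e)\in\operatorname*{argmin}_{u\in\mathbb R^p}\ \tfrac12\|e-Zu\|^2+\ell\|b+u\|_1.\tag{2.1}$$
Then $T_n=U(\theta,\epsilon)$ and $T_n^*=U(\theta+T_n,e^*)$. With $\sigma^2=\operatorname{Var}(\epsilon_1)$ and $g\sim N(0,\sigma^2I_n)$, let
$$\mu_n(t)=\text{the law of }U(\theta+t,g),\qquad t\in\mathbb R^p.$$

## 3 Main results

Let $p_0$ be the number of nonzero components of $\beta$. The conditions involve constants $\kappa\ge1$ and $B$, an effective dimension $k=k_n\in\{1,\dots,p\}$, and the leverage
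$$h_n=n^{-1}\max_i\max_{|J|\le k}\sum_{j\in J}x_{ij}^2.$$

**(C.1)** The eigenvalues of $C_{JJ}$ lie in $[1/\kappa,\kappa]$ whenever $|J|\le2k$.

**(C.2)** One of the following holds.

- (i) $k=p$.
- (ii) $p\to\infty$, $\max|x_{ij}|\le B$, $\lambda_n\ge M\sigma\sqrt{n\log p}$ and $k\ge M\max(1,p_0)$, where $M=M(\kappa,B)$ is a sufficiently large constant.

**(C.3)** The errors have a fixed law with mean $0$ and variance $\sigma^2\in(0,\infty)$, and $k\,E[\epsilon_1^2\min(1,h_n\epsilon_1^2)]\to0$.

**(C.4)** $k\lambda_n/n\to0$.

Condition (C.1) is the sparse Riesz condition of [ZH08]. Under (C.2)(i), $\beta$ is arbitrary. For bounded $k$, (C.3) asks only for a finite variance and $h_n\to0$. For bounded covariates and $E\epsilon_1^4<\infty$, it reduces to $k=o(\sqrt n)$. If $k\asymp p_0$ and $\lambda_n\asymp\sqrt{n\log p}$, then (C.4) reads $p_0^2\log p=o(n)$.

We now define the index that decides consistency. Take $s\in\{-1,0,1\}^p$ with support $A$, $|A|\le k$. If the Lasso had sign vector $s$ and $\beta$ vanished off $A$, its scaled error under noise $e$ would be the affine statistic
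$$\xi_s(e)_A=C_{AA}^{-1}(Z_A'e-\ell s_A),\qquad\xi_s(e)_{A^c}=0.$$
For $j\in A$ and for $j\notin A$, respectively, put
$$d_j=\ell(C_{AA}^{-1}s_A)_j,\qquad\omega_j^2=\sigma^2(C_{AA}^{-1})_{jj};$$
$$\gamma_j=C_{jA}C_{AA}^{-1}s_A,\qquad\tau_j^2=\sigma^2(C_{jj}-C_{jA}C_{AA}^{-1}C_{Aj}).$$
With $N$ standard normal and $x_\pm=\max(\pm x,0)$, define
$$\begin{aligned}\Delta_n(s)={}&\sum_{j\in A}\sum_{m=1}^2E\Big[\min\big\{2\ell,\ \big(s_j(\theta_j-md_j)+\sqrt m\,\omega_jN\big)_-\big\}^2\Big]\\&+\sum_{j\notin A}\Big\{\theta_j^2+E\big(|\ell\gamma_j+\tau_jN|-\ell\big)_+^2\Big\},\end{aligned}\tag{3.1}$$
and let $\Delta_n$ be the minimum of $\Delta_n(s)$ over all such $s$. The index measures how far $\xi_s$ is from satisfying the optimality conditions. The terms with $m=1$ refer to the original sample. Those with $m=2$ refer to the bootstrap sample, in which bias and noise have each entered twice.

**Theorem 3.1** (RANDOM LIMIT AND EXACT CRITERION). *Suppose that (C.1)–(C.4) hold.*

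*(a) On an enlarged probability space there are random vectors $\tilde T_n$ with law $\mu_n(0)$ such that*
$$\|T_n-\tilde T_n\|\xrightarrow{p}0\qquad\text{and}\qquad\varrho\big(\hat G_n,\mu_n(\tilde T_n)\big)\xrightarrow{p}0.$$

*(b) The bootstrap is consistent if and only if $\Delta_n\to0$. In that case $\|T_n-\xi_s(\epsilon)\|\xrightarrow{p}0$ for any minimizing $s=s_n$.*

*(c) If $k=p$, there are $c_1,c_2>0$ depending only on $\kappa$ such that, for every $n$,*
$$c_1\min(\sigma^2,\Delta_n)\ \le\ E\,W_2^2\big(\mu_n(\tilde T_n),\mu_n(0)\big)\ \le\ c_2\Delta_n.$$

Part (b) shows that the bootstrap can succeed only if the Lasso is asymptotically affine in the errors. Links of this kind are known for linear statistics [Mam92] and for parametric models of fixed dimension [Ber97].

The first corollary contains Theorem 3.1 of [CL10], without its third moment condition on the design.

**Corollary 3.2** (FIXED DIMENSION). *Let $p$ be fixed, let $C\to C_\infty$ with $C_\infty$ positive definite, and let $\max_i\|x_i\|^2=o(n)$. Let the errors have mean zero and variance $\sigma^2\in(0,\infty)$.*

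*(a) Suppose that $\lambda_n/\sqrt n\to\lambda_0<\infty$ and $\sqrt n\beta\to\vartheta\in[-\infty,\infty]^p$. With $w\sim N(0,\sigma^2C_\infty)$, let $\mu_\infty(t)$ be the law of the minimizer of*
$$-2u'w+u'C_\infty u+\lambda_0\sum_{|\vartheta_j|=\infty}\operatorname{sgn}(\vartheta_j)u_j+\lambda_0\sum_{|\vartheta_j|<\infty}|\vartheta_j+t_j+u_j|.\tag{3.2}$$
*Then $\hat G_n$ converges in law to the random measure $\mu_\infty(T_\infty)$, where $T_\infty\sim\mu_\infty(0)$. The bootstrap is consistent if and only if $\lambda_0=0$ or every $\vartheta_j$ is infinite.*

*(b) Suppose that $\lambda_n/\sqrt n\to\infty$, $\lambda_n/n\to0$, and*
$$\big|(C_\infty)_{jA}(C_\infty)_{AA}^{-1}s_A\big|\ne1\quad\text{for all }A,\ j\notin A,\ s_A\in\{-1,1\}^A.\tag{3.3}$$
*Then the bootstrap is consistent at every fixed $\beta$. Condition (3.3) holds for Lebesgue almost every $C_\infty$.*

The next corollary applies whether or not $\Delta_n\to0$.

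**Corollary 3.3** (CONSERVATIVE ELLIPSOIDS). *Assume (C.1)–(C.4) and*
$$\sqrt k\,(n^{-1/2}+\lambda_n/n)=o\big(\min\{|\beta_j|:\beta_j\ne0\}\big).$$
*Let $\hat q_n$ be the bootstrap $(1-\alpha)$-quantile of $\|X(\beta_n^*-\hat\beta_n)\|$. Then for every $\eta>0$,*
$$\liminf_nP\big(\|X(\hat\beta_n-\beta)\|\le\hat q_n+\eta\big)\ge1-\alpha.$$

**Remark 1.** Sign consistency is not necessary for the bootstrap, because (3.3) permits violations of the irrepresentable condition. It is not sufficient either. If $p=1$, $C=1$ and $\theta=3\ell/2\to\infty$, the sign is recovered with probability tending to one, while $\Delta_n\to\infty$.

The selected model need not even stabilize. Take $C=I$, $\beta=0$, $\sigma=1$, $k=p\to\infty$ and $\ell\ge1$. Then $\Delta_n\to0$ if and only if $pE(|N|-\ell)_+^2\asymp p\ell^{-3}e^{-\ell^2/2}\to0$, that is,
$$\ell^2-2\log p+3\log\log p\to\infty.$$
At $\ell^2=2\log p-2\log\log p$, with normal errors, the Lasso selects a random set of order $\sqrt{\log p}$ false variables. Under (C.3) and (C.4) the bootstrap is nevertheless consistent.

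**Remark 2.** The order $k=o(\sqrt n)$ in part (a) cannot be improved. Take $\lambda_n=0$ and a one-way layout with $p$ groups of size $p$, scaled so that $C=I$. Let the errors be bounded, with third moment $m_3\ne0$. Under $G_n$ and $\hat G_n$, the coordinates are iid normalized sums of $p$ errors or of $p$ resampled residuals. The residuals are bounded, and their second and third moments converge in probability to $\sigma^2$ and $m_3$.

Consider the 1-Lipschitz function $p^{-1/2}\sum_j\sin u_j$. Expanding the characteristic function shows that its mean under either law tends to $-m_3e^{-\sigma^2/2}/6$. Its mean under $\mu_n(t)=N(0,\sigma^2I)$ is zero, and its variance is at most one under all three laws. So both assertions in (a) fail at $k=\sqrt n$. When $p$ is a power of two, a Hadamard rotation gives the same example with entries $\pm1$.

We make no claim for $p>n$ with penalties below the level in (C.2)(ii). Our results also do not replace the convex-set and higher order bounds that [DCL19] and [CD26] obtain under their assumptions.

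## 4 Proofs

By scaling we take $\sigma=1$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\kappa$. Let $g_1,g_2$ be independent $N(0,I_n)$ vectors and put
$$\tilde T=U(\theta,g_1),\qquad\tilde T^*=U(\theta+\tilde T,g_2),\qquad T^\circ=U(\theta,g_2).$$

The graph of the subdifferential of $\ell|\cdot|$ is
$$\mathcal G=\{(x,y):|y|\le\ell,\ y=\ell\operatorname{sgn}x\text{ if }x\ne0\}.$$
It is monotone: $(x-\bar x)(y-\bar y)\ge0$ for any two of its points. A vector $u$ solves (2.1) if and only if
$$\big(b_j+u_j,\ z_j'(e-Zu)\big)\in\mathcal G\quad\text{for all }j.\tag{4.1}$$
It follows that $ZU(b,e)=e-\Pi(Zb+e)$, where $\Pi$ is the projection onto the convex set $\{v:\|Z'v\|_\infty\le\ell\}$. Hence $ZU(b,e)$ is the same for all minimizers, and is 1-Lipschitz in each of $e$ and $Zb$.

For $|J|\le2k$, let $U^J(b,e)$ minimize (2.1) over vectors supported in $J$. The projection formula for $Z_J$, monotonicity and (C.1) give
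$$\|U^J(b,e)-U^J(\bar b,\bar e)\|\le\kappa\big(\|b-\bar b\|+\|Z_J'(e-\bar e)\|\big).\tag{4.2}$$

We use the Gaussian concentration, Poincaré and isoperimetric inequalities [BLM13]. For an $L$-Lipschitz function $f$ of a standard normal vector, the last of these gives
$$P(f<x+r)\ge\Phi\big(\Phi^{-1}(P(f<x))+r/L\big),\qquad r>0.\tag{4.3}$$

Our first lemma is a Lindeberg-type form of the Wasserstein central limit theorem of Bonis [Bon20], and its proof follows his method.

**Lemma 4.1.** *Let $q_1,\dots,q_n\in\mathbb R^m$ satisfy $\sum q_iq_i'=I$ and $\|q_i\|^2\le h$. Let the $e_i$ be iid with mean $0$ and variance $1$, and put $S=\sum q_ie_i$. Then, with an absolute constant $K$,*
$$W_2^2\big(\mathcal L(S),N(0,I)\big)\le Km\,E[e_1^2\min(1,he_1^2)].$$

*Proof of Lemma 4.1.* Let $V\sim N(0,I_m)$ be independent of $S$. The $W_2$ distance in question is at most the integral over $t>0$ of the square root of the Fisher information of $e^{-t}S+(1-e^{-2t})^{1/2}V$ relative to $N(0,I)$ ([OV00, Lemma 2]; see also [Bon20]). With $a=(e^{2t}-1)^{-1/2}$, this reads
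$$W_2\le\int_0^\infty(1+a^2)^{-3/2}\,\big\|E[S-aV\mid aS+V]\big\|_{L^2}\,da.\tag{4.4}$$

Fix $a$. Take independent copies $\bar e_i$ of the $e_i$ and set
$$\delta_i=\bar e_i-e_i,\qquad\chi_i=\mathbf 1(a^2h\delta_i^2\le1),\qquad L_i=\exp\big(a\delta_iq_i'V-\tfrac12a^2\delta_i^2\|q_i\|^2\big).$$
Write $\Lambda(a)=E[\delta_1^2\min(1,a^2h\delta_1^2)]$. For bounded $f$, a Gaussian shift followed by the exchange of $e_i$ and $\bar e_i$ gives
$$E[\delta_i\chi_iL_if(aS+V)]=E[\delta_i\chi_if(aS+a\delta_iq_i+V)]=-E[\delta_i\chi_if(aS+V)].$$
Also $E[\bar e_i\mid aS+V]=0$. Thus the conditional expectation in (4.4) equals that of $\sum q_iY_i-aV$, where
$$Y_i=-\delta_i+\tfrac12\delta_i\chi_i(1+L_i)=-\delta_i(1-\chi_i)+\tfrac12\delta_i\chi_i(L_i-1).$$

Given $V$, the $Y_i$ are independent. Since $E[(L_i-1)^2\mid\delta_i]=\exp(a^2\delta_i^2\|q_i\|^2)-1$, we have $EY_i^2\le\Lambda(a)$. Therefore
$$E\Big\|\sum q_i\big(Y_i-E[Y_i\mid V]\big)\Big\|^2\le m\Lambda(a).$$

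The remaining part is $\sum q_iR_i$, with $R_i=E[Y_i\mid V]-aq_i'V$. We may assume $q_i\neq0$. Expand $L_i$ in Hermite polynomials, and use the symmetry of $\delta_i$ and $E\delta_i^2=2$. This gives $R_i=\sum_{r\text{ odd}}c_{ir}H_r(q_i'V/\|q_i\|)/r!$, where
$$c_{i1}=-\tfrac12a\|q_i\|E[\delta_i^2(1-\chi_i)],\qquad c_{ir}=\tfrac12(a\|q_i\|)^rE[\delta_i^{r+1}\chi_i]\quad(r\ge3).$$
Each $|c_{ir}|$ is at most $\frac12a\|q_i\|\Lambda(a)$. As $\sum q_iq_i'=I$, we get
$$E\Big\|\sum q_iR_i\Big\|^2\le\sum ER_i^2\le ma^2\Lambda(a)^2.$$

So the norm in (4.4) is at most $\sqrt m\,\{\Lambda(a)^{1/2}+a\Lambda(a)\}$. Since $\Lambda(a)\le(1+a^2)\Lambda(1)$, the first term in braces contributes at most $\frac\pi2\Lambda(1)^{1/2}$ to the integral. For the second, note that
$$\int_0^\infty a(1+a^2)^{-3/2}\min(1,a^2y^2)\,da\le2\min(1,|y|).$$
It therefore contributes at most $2E[\delta_1^2\min(1,\sqrt h|\delta_1|)]\le2(2\Lambda(1))^{1/2}$. Finally, $\Lambda(1)\le32E[e_1^2\min(1,he_1^2)]$. $\square$

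**Lemma 4.2.** *(i) If $f\ge0$ is an $L$-Lipschitz function of a standard normal vector, $x>0$ and $P(f>x)\le1/2$, then $Ef^2\le(2+4L^2/x^2)\,E\min(f^2,x^2)$.*

*(ii) Let $\mu,\nu$ be $L$-Lipschitz images of standard normal laws. If $\varrho(\mu,\nu)<\eta\le1/4$, then $W_2^2(\mu,\nu)\le2\eta^2+32L^2\eta\log(1/\eta)$.*

*Proof of Lemma 4.2.* The Cauchy–Schwarz and Poincaré inequalities give $E(f-x)_+^2\le2\operatorname{Var}((f-x)_+)\le2L^2P(f>x)$, which implies (i).

For (ii), Strassen's theorem provides a coupling whose distance is at most $\eta$ outside an event of probability exactly $\eta$. Given that event, the marginals have densities at most $1/\eta$ with respect to $\mu$ and $\nu$. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for the standard normal law [Tal96] puts these marginals within $L\sqrt{2\log(1/\eta)}$ of $\mu$ and $\nu$. Coupling them optimally gives
$$W_2^2(\mu,\nu)\le\eta^2+\eta\big(W_2(\mu,\nu)+2L\sqrt{2\log(1/\eta)}\big)^2,$$
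and (ii) follows on rearranging. $\square$

**Lemma 4.3.** *Suppose that (C.1) holds with $k=p$. Then for all $b,v,e$,*
$$\|v-U(b,e)\|^2\asymp\sum_j\operatorname{dist}^2\big((b_j+v_j,\ z_j'(e-Zv)),\ \mathcal G\big).\tag{4.5}$$
*Moreover, for every $s$ with support $A$,*
$$\Delta_n(s)\asymp\|\theta_{A^c}\|^2+E\|T^\circ-\xi_s(g_2)\|^2+E\|\tilde T^*-\xi_s(g_2)\|^2.\tag{4.6}$$

*Proof of Lemma 4.3.* The first assertion is the usual error bound for a strongly monotone problem. Let $x=v-U(b,e)$ and let $r^2$ be the right side of (4.5). By (4.1), $r^2\le\|x\|^2+\|Cx\|^2$. Conversely, let $(\alpha_j,\bar\alpha_j)$ be the displacement from the $j$-th point to a nearest point of $\mathcal G$. Monotonicity gives $(x+\alpha)'(\bar\alpha-Cx)\ge0$. Hence $\|x\|^2/\kappa\le(1+\kappa)\|x\|r+r^2$, which proves (4.5).

Apply (4.5) with $e=g_2$ and $v=\xi_s(g_2)$, first for $b=\theta$ (case $m=1$) and then for $b=\theta+\xi_s(g_1)$ (case $m=2$).

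For $j\in A$ we have $z_j'(e-Zv)=\ell s_j$ and $b_j+v_j\sim N(\theta_j-md_j,m\omega_j^2)$. The distance to $\mathcal G$ is $\min\{2\ell,(s_j(b_j+v_j))_-\}$.

For $j\notin A$ the point is $(\theta_j,Y_j)$ with $Y_j\sim N(\ell\gamma_j,\tau_j^2)$. Its squared distance to $\mathcal G$ lies between $(|Y_j|-\ell)_+^2$ and $\theta_j^2+(|Y_j|-\ell)_+^2$.

This gives (4.6) with $U(\theta+\xi_s(g_1),g_2)$ in place of $\tilde T^*$. By (4.2), these two vectors differ in $L^2$ by at most $\kappa\|T^\circ-\xi_s(g_2)\|_{L^2}$. $\square$

The next lemma is the core of the paper.

**Lemma 4.4** (TWO-SIDED BOUND). *Suppose that (C.1) holds with $k=p$. Put $D(t)=W_2(\mu_n(t),\mu_n(0))$ and $D^2=E\,D(\tilde T)^2$. Then $\min(1,\Delta_n)\lesssim D^2\lesssim\Delta_n$.*

*Proof of Lemma 4.4.* Let $Q=\|\tilde T^*-T^\circ\|_{L^2}$. Then $D\le Q$, and the upper bound follows from (4.6). For the lower bound put $x_0=1/(8\sqrt\kappa)$. We may assume that $\ell>0$ and $D\le x_0/4$. Define
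$$A=\{j:P(\theta_j+T_j^\circ=0)\le1/4\}.$$

*Step 1: the coordinates outside $A$ are negligible.* Suppose that $u=U(b,e)$ has $b_j+u_j\ne0$. By (4.1), adding $rz_j$ to $e$, with $r$ of the same sign as $b_j+u_j$, simply adds $r$ to $u_j$. Hence, for any $e$ and any interval $I$, the set of $r$ with $U_j(b,e+rz_j)\in I\setminus\{-b_j\}$ has Lebesgue measure at most $|I|$. The coefficient of $g_2$ along $z_j$ has density at most $\|z_j\|/\sqrt{2\pi}\le\sqrt\kappa/2$ and is independent of the orthogonal component. So
$$P\big(U_j(b,g_2)\in I\setminus\{-b_j\}\big)\le1/8\qquad\text{if }|I|\le2x_0.\tag{4.7}$$

Fix $t$ and $j\notin A$. Under $\mu_n(0)$, the $j$-th coordinate equals $-\theta_j$ with probability above $1/4$. Under $\mu_n(t)$, by (4.7), it is at distance less than $\min(x_0,|t_j|)$ from $-\theta_j$ with probability at most $1/8$. In any coupling, the two coordinates therefore differ by at least $\min(x_0,|t_j|)$ with probability at least $1/8$. Summing over $j$,
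$$D(t)^2\ge\tfrac18\min(x_0^2,\|t_{A^c}\|^2).$$
In particular $P(\|\tilde T_{A^c}\|>x_0)\le1/2$, and Lemma 4.2(i) gives $E\|\tilde T_{A^c}\|^2\lesssim D^2$. By the definitions of $A$ and $D$, it follows that
$$\|\theta_{A^c}\|+\|T^\circ_{A^c}\|_{L^2}+\|\tilde T^*_{A^c}\|_{L^2}\lesssim D.\tag{4.8}$$

*Step 2: a lower bound for $Q$.* Put $\zeta=Z'(g_2-ZT^\circ)$ and $v_j=\theta_j+T_j^\circ+\zeta_j$. Write $[x]$ for the point of $[-\ell,\ell]$ nearest to $x$. By (4.1), $\zeta_j=[v_j]$, and $|v_j|\le\ell$ exactly when $\theta_j+T_j^\circ=0$.

For $j\in A$ choose $s_j=\pm1$ with $P(s_jv_j<0)\le1/2$. Then $P(s_jv_j<\ell)\le3/4$. Set $s_j=0$ off $A$, and let
$$\nu=\|\zeta_A-\ell s_A\|_{L^2}.$$
We claim that $\nu\lesssim Q$.

The map $(x,y)\mapsto y-[x+y]$ is 1-Lipschitz and vanishes on $\mathcal G$. So (4.5), with $b=\theta+\tilde T$ and the candidate vector $T^\circ$, gives
$$Q^2\gtrsim\sum_{j\in A}E\big([v_j+\tilde T_j]-[v_j]\big)^2.\tag{4.9}$$

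Fix $j\in A$, and by symmetry take $s_j=1$. Let $F(x)=P(v_j<x)$. The variable $v_j$ is Lipschitz in $g_2$, with a constant depending only on $\kappa$. By (4.3) and the log-concavity of $\Phi$, there is $c=c(\kappa)>0$ such that
$$F(x+x_0)\ge(1+c)F(x)\qquad\text{for all }x\le\ell.$$
Now consider
$$f(t):=E(\ell-[v_j+t])^2=\int_0^{2\ell}2y\,F(\ell-y-t)\,dy.$$
We get $f(t)\le f(0)/(1+c)$ for $t\ge x_0$, and $f(t)\ge(1+c)f(0)$ for $t\le-x_0$. By the triangle inequality in $L^2$,
$$E([v_j+t]-[v_j])^2\ge\big(\sqrt{f(t)}-\sqrt{f(0)}\big)^2\gtrsim E(\zeta_j-\ell)^2\qquad(|t|\ge x_0).$$
Finally, $\tilde T_j$ is independent of $v_j$, and $P(|\tilde T_j|\ge x_0)\ge5/8$ by (4.7) and the definition of $A$. The claim follows from (4.9).

*Step 3: an upper bound for $Q$.* We show that
$$Q^2\lesssim D^2+D\nu.\tag{4.10}$$
The argument is related to the stability estimate for optimal transport maps in [Gig11].

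Write $U^A(b,e)$ as $u(b,w)$, where $w=Z_A'e$. Since $U_A(b,e)=u(b,w-C_{AA^c}U_{A^c}(b,e))$, (4.2) gives
$$\|U(b,e)-U^A(b,e)\|\lesssim\|U_{A^c}(b,e)\|.\tag{4.11}$$
Fix $t$, put $b=\theta+t$, and let $w\sim N(0,C_{AA})$. Let $\bar D(t)$ be the $W_2$ distance between the laws of $u(b,w)$ and $u(\theta,w)$. Let $\bar Q(t)$ be the $L^2$ distance between these two vectors, and let $\bar\nu=\|w-C_{AA}u(\theta,w)-\ell s_A\|_{L^2}$. By (4.8) and (4.11),
$$E\bar D(\tilde T)^2\lesssim D^2,\qquad Q^2\lesssim E\bar Q(\tilde T)^2+D^2,\qquad\bar\nu\lesssim\nu+D.\tag{4.12}$$

By the gluing lemma, an optimal coupling can be written as $(u(\theta,w),u(b,\bar w))$, where $\bar w$ has the same law as $w$. The map $u(b,\cdot)$ is the $\kappa$-Lipschitz gradient of the convex function
$$\varphi_b(w)=\max_{u\in\mathbb R^A}\{w'u-\tfrac12u'C_{AA}u-\ell\|b_A+u\|_1\}.$$
The standard inequalities for such functions give
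$$\varphi_\theta(\bar w)\ge\varphi_\theta(w)+u(\theta,w)'(\bar w-w)+\frac1{2\kappa}\|u(\theta,\bar w)-u(\theta,w)\|^2,$$
$$\varphi_b(w)\ge\varphi_b(\bar w)+u(b,\bar w)'(w-\bar w).$$
Add these and take expectations. The $\varphi$ terms cancel, leaving
$$E\|u(\theta,\bar w)-u(\theta,w)\|^2\le2\kappa\,\bar D(t)\,\|w-\bar w\|_{L^2}.$$

The vectors $w-C_{AA}u(\theta,w)$ and $\bar w-C_{AA}u(b,\bar w)$ are within $L^2$ distance $\bar\nu$ and $\bar\nu+\kappa\bar Q(t)$, respectively, of $\ell s_A$. So $\|w-\bar w\|_{L^2}\le\kappa\bar D(t)+2\bar\nu+\kappa\bar Q(t)$. Also $\bar Q(t)\le\bar D(t)+\|u(\theta,\bar w)-u(\theta,w)\|_{L^2}$. Together these yield
$$\bar Q(t)^2\le2\bar D(t)^2+4\kappa\bar D(t)\big\{\kappa\bar D(t)+2\bar\nu+\kappa\bar Q(t)\big\}.$$
Hence $\bar Q(t)^2\lesssim\bar D(t)^2+\bar D(t)\bar\nu$. Averaging over $t=\tilde T$ and using (4.12) gives (4.10).

*Step 4: conclusion.* Steps 2 and 3 give $Q^2\lesssim D^2+DQ$, so $\nu\lesssim Q\lesssim D$. The identity
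$$C_{AA}\big(T^\circ-\xi_s(g_2)\big)_A=\ell s_A-\zeta_A-C_{AA^c}T^\circ_{A^c}$$
and (4.8) show that $\|T^\circ-\xi_s(g_2)\|_{L^2}\lesssim D$. The same bound holds for $\tilde T^*-\xi_s(g_2)$, because $Q\lesssim D$. By (4.6) and (4.8), $\Delta_n(s)\lesssim D^2$. $\square$

**Lemma 4.5** (LOCALIZATION). *Suppose that (C.1) and (C.2)(ii) hold.*

*(i) If $e$ has iid centered entries of variance at most $2$, then $P(\|Z'e\|_\infty>\ell/2)\le32B^2/\ell^2\to0$.*

*(ii) There is a nonrandom set $J$, containing the support of $\theta$ and with $|J|\le k$, such that with probability tending to one, $\tilde T$ and $\tilde T^*$ are supported in $J$ and*
$$|z_j'Z\tilde T|\le\ell/4,\qquad|z_j'Z\tilde T^*|\le\ell/4\qquad\text{for all }j\notin J.$$

*Proof of Lemma 4.5.* Symmetrization and the maximal inequality for Rademacher sums give $E\|Z'e\|_\infty\le4B\sqrt{\log2p}\le\ell/4$. The Efron–Stein inequality gives $\operatorname{Var}\|Z'e\|_\infty\le2B^2$. Chebyshev's inequality proves (i).

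For (ii) we first recall the prediction bound of [BRT09] in the form needed. Let $b$ be supported in a set $S$ of size $m\ge1$, with $m+\lceil36\kappa^2m\rceil\le k$, and let $\|Z'e\|_\infty\le\ell/2$. Comparing $u=U(b,e)$ with $0$ in (2.1) gives
$$\|Zu\|^2+\ell\|u_{S^c}\|_1\le3\ell\|u_S\|_1.$$
Split $S^c$ into blocks of size $\lceil36\kappa^2m\rceil$, in decreasing order of $|u_j|$. The Euclidean norms of all blocks but the first sum to at most $\|u_S\|/(2\kappa)$. So $\|Zu\|\ge\|u_S\|/(2\sqrt\kappa)$ by (C.1), and
$$\|ZU(b,e)\|^2\le36\kappa\ell^2m.\tag{4.13}$$

The $2p$ variables $z_j'Z\tilde T$ and $z_j'Z\tilde T^*$ are $\sqrt{2\kappa}$-Lipschitz in $(g_1,g_2)$. Let $\mathcal E$ be the event that each is within $\ell/16$ of its mean and that $\|Z'g_1\|_\infty,\|Z'g_2\|_\infty\le\ell/2$. By Gaussian concentration and (i), $P(\mathcal E)\to1$ when $M$ is large.

Take $S$ of size $m=\max(1,p_0)$ containing the support of $\theta$, and put
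$$J_1=S\cup\{j:|Ez_j'Z\tilde T|>\ell/8\},\qquad J=J_1\cup\{j:|Ez_j'Z\tilde T^*|>\ell/8\}.$$
Consider any $r\le k$ indices in $J_1\setminus S$. On $\mathcal E$, (C.1) and (4.13) give
$$r(\ell/16)^2\le\kappa\|Z\tilde T\|^2\le36\kappa^2\ell^2m.$$
For large $M$ this excludes $r=k$, so the nonrandom set $J_1$ has $|J_1|\lesssim m$. On $\mathcal E$, for $j\notin J_1$, we have $|z_j'Z\tilde T|\le\ell/4$ and hence $|z_j'(g_1-Z\tilde T)|<\ell$. By (4.1), $\tilde T_j=0$.

Thus $\theta+\tilde T$ is supported in $J_1$ on $\mathcal E$. Repeating the argument for $\tilde T^*$, with $J_1$ in place of $S$, gives the remaining assertions and $|J|\lesssim m$. For large $M$, $|J|\le k$. $\square$

*Proof of Theorem 3.1.* Part (c) is Lemma 4.4. For the other parts, let $J=\{1,\dots,p\}$ under (C.2)(i), and let $J$ be the set of Lemma 4.5 under (C.2)(ii).

*Part (a).* Put $\psi(x)=x^2\min(1,h_nx^2)$. By (C.1), $h_n\ge k/(\kappa n)$. Since $E\psi(\epsilon_1)\ge\min(1,h_n)E\min(\epsilon_1^2,\epsilon_1^4)$, (C.3) forces $kh_n\to0$. With (C.4) this gives
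$$k^2(1+\ell^2)/n\to0.\tag{4.14}$$

Apply Lemma 4.1 with $q_i=n^{-1/2}C_{JJ}^{-1/2}x_{i,J}$, for which $\|q_i\|^2\le\kappa h_n$. We can then construct $g_1$ with $E\|Z_J'(\epsilon-g_1)\|^2\to0$. By (4.2) and Lemma 4.5(ii), $\|U^J(\theta,\epsilon)-\tilde T\|\to0$ in probability. Under (C.2)(ii), both parts of Lemma 4.5 now give
$$\max_{j\notin J}|z_j'(\epsilon-ZU^J(\theta,\epsilon))|\le3\ell/4+o_p(1).$$
When the left side is below $\ell$, the vector $U^J(\theta,\epsilon)$ satisfies (4.1). It is then the only minimizer, since all minimizers share its fitted value and must vanish off $J$. Hence
$$P\big(T_n=U^J(\theta,\epsilon)\big)\to1,\qquad\|T_n-\tilde T\|\xrightarrow{p}0.\tag{4.15}$$
By (4.1) on $J$ and (C.1), both $\|T_n\|^2$ and $\|ZT_n\|^2$ are $O_p(k(1+\ell^2))$.

Write the vector of centered residuals as $\epsilon-a$. Then $\|a\|\le\|ZT_n\|+n^{-1/2}|\sum\epsilon_i|$, so $k\|a\|^2/n\to0$ in probability by (4.14). Since $\psi(x-y)\le16\{\psi(x)+y^2\}$, we obtain
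$$k\,E_*\psi(e_1^*)\xrightarrow{p}0,$$
where $E_*$ is the bootstrap expectation. Truncating at $h_n\epsilon_i^2\le1$ gives
$$E\Big|n^{-1}\sum\epsilon_i^2-1\Big|\le\Big(\frac{E\psi(\epsilon_1)}{nh_n}\Big)^{1/2}+2E\psi(\epsilon_1)=o(k^{-1/2}).$$
The bootstrap standard deviation $\hat\sigma=\|\epsilon-a\|/\sqrt n$ therefore satisfies $\sqrt k\,|\hat\sigma-1|\to0$ in probability.

Apply Lemma 4.1 conditionally to $e_i^*/\hat\sigma$. It shows that the conditional law of $Z_J'e^*$ is within $W_2$ distance $o_p(1)$ of $N(0,C_{JJ})$. Choose optimal couplings measurably [Vil09, Corollary 5.22]. This yields $g_2$, with law $N(0,I_n)$ given $(\epsilon,g_1)$, such that $\|Z_J'(e^*-g_2)\|\to0$ in probability.

Now repeat the argument for (4.15) with $(\theta+T_n,e^*)$ in place of $(\theta,\epsilon)$, applying Lemma 4.5(i) conditionally on the data. We get
$$P\big(T_n^*=U^J(\theta+T_n,e^*)\big)\to1,\qquad\|T_n^*-\tilde T^*\|\xrightarrow{p}0.\tag{4.16}$$
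Given $(\epsilon,g_1)$, the laws of $T_n^*$ and $\tilde T^*$ are $\hat G_n$ and $\mu_n(\tilde T)$. This proves (a), with $\tilde T_n=\tilde T$.

*Part (b).* Let $H\supset J$ be nonrandom with $|H|\le2k$. A superscript $H$ will refer to the model with design $Z_H$, to which Lemmas 4.3 and 4.4 apply. With probability tending to one, $\tilde T$, $T^\circ$ and $\tilde T^*$ coincide with their versions in this model. By (a), consistency is therefore equivalent to
$$\varrho\big(\mu_n^H(\tilde T^H),\mu_n^H(0)\big)\xrightarrow{p}0.$$
By Lemma 4.2(ii) and the inequality $\varrho^2\le W_2$, this is equivalent to $D^H(\tilde T^H)\to0$ in probability. That variable is Lipschitz in $g_1$ by (4.2), so Lemma 4.2(i) upgrades the convergence to $L^2$. Lemma 4.4 now gives
$$\text{the bootstrap is consistent}\iff\Delta_n^H\to0,\tag{4.17}$$
where the minimum defining $\Delta_n^H$ runs over all sign vectors on $H$.

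Suppose that $\Delta_n(s)\to0$, where $s=s_n$ has support $A$. Take $H=J\cup A$. Then $\Delta_n^H(s)\le\Delta_n(s)$, so the bootstrap is consistent. Moreover, $\|\tilde T-\xi_s(g_1)\|\to0$ in probability by (4.6). The coupling of $\epsilon$ and $g_1$ in (a) can equally be made with $H$ in place of $J$, since then $\|q_i\|^2\le2\kappa h_n$. This gives $\|T_n-\xi_s(\epsilon)\|\to0$ in probability.

Conversely, suppose that the bootstrap is consistent. By (4.17), $\Delta_n^J(s)\to0$ for some $s$ supported in $J$. Under (C.2)(i) we are done. Under (C.2)(ii), (4.6) and Lemma 4.5(ii) show that $\max_{j\notin J}|z_j'Z\xi_s(g_1)|\le\ell/2$ with probability tending to one. The variable $z_j'Z\xi_s(g_1)$ is normal with mean $-\ell\gamma_j$. So for large $n$, $|\gamma_j|\le1/2$ for all $j\notin J$. As $\theta_j=0$ and $\tau_j^2\le\kappa$ for these $j$,
$$\Delta_n(s)-\Delta_n^J(s)\le pE(\sqrt\kappa|N|-\ell/2)_+^2\le4\kappa p\,e^{-\ell^2/(8\kappa)}\to0.\qquad\square$$

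*Proof of Corollary 3.2.* Conditions (C.1)–(C.4) hold with $k=p$ for large $n$.

(a) Let $t_n\to t$, and realize $Z'g$ as $C^{1/2}V$ for a single standard normal vector $V$. Up to a factor of two and an additive constant, the convex criterion (2.1) at $b=\theta+t_n$ converges pointwise to the strictly convex, coercive function (3.2). The minimizers converge, so $\mu_n(t_n)\to\mu_\infty(t)$. Theorem 3.1(a) and the extended continuous mapping theorem give the limit of $\hat G_n$.

If $\lambda_0=0$, any $s$ with full support has $\Delta_n(s)\le8p\ell^2\to0$. If every $\vartheta_j$ is infinite, then $\Delta_n(\operatorname{sgn}\vartheta)\to0$. If $\lambda_0>0$ and $\vartheta_j$ is finite, the $j$-th term of (3.1) stays away from zero for every $s$. Indeed, its parameters are bounded, and the variance $\omega_j^2$ or $\tau_j^2$ is at least $1/\kappa$.

(b) We use the local noiseless problem, whose role in model selection is known from [Bac09] and [JM13]. Let $S$ be the support of $\beta$, and let $u^\circ$ minimize
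$$\tfrac12u'C_\infty u+\sum_{j\in S}\operatorname{sgn}(\beta_j)u_j+\sum_{j\notin S}|u_j|.$$
Put $s_j=\operatorname{sgn}\beta_j$ on $S$ and $s_j=\operatorname{sgn}u_j^\circ$ off $S$. The optimality conditions give $d_j/\ell\to-u_j^\circ$ on the support $A$ of $s$, and $\lim|\gamma_j|\le1$ off $A$. By (3.3) the last inequality is strict, so $\ell(1-|\gamma_j|)\to\infty$.

On $S$, $s_j(\theta_j-md_j)=\sqrt n|\beta_j|+O(\ell)\to\infty$. On $A\setminus S$, it equals $m\ell(|u_j^\circ|+o(1))\to\infty$. Hence $\Delta_n(s)\to0$. The matrices violating (3.3) lie in finitely many algebraic sets, none of which contains the identity, so they form a null set. $\square$

*Proof of Corollary 3.3.* We use the construction in the proof of Theorem 3.1(a). The norms of $\tilde T$ and $\tilde T^*$ are $O_p(\sqrt k(1+\ell))$. So, with probability tending to one, $\theta+\tilde T+\tilde T^*$ has the signs of $\theta$ on the support of $\theta$. By (4.1), we then have $(\theta_j,z_j'(g_2-Z\tilde T^*))\in\mathcal G$ for every $j$. Compare these points with the points (4.1) for $T^\circ$. Monotonicity gives $(ZT^\circ)'(Z\tilde T^*-ZT^\circ)\ge0$, and hence
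$$\|ZT^\circ\|\le\|Z\tilde T^*\|.$$
A comparison of this kind underlies the risk bounds in [OH16].

Let $F_n$ be the common distribution function of $\|ZT^\circ\|$ and $\|Z\tilde T\|$. Fix $\delta\in(0,1-\alpha)$, and let $r_n$ be the $(1-\alpha-\delta)$-quantile of $F_n$. Since $T^\circ$ is independent of the data, the last display and (4.16) imply that, with probability tending to one,
$$1-\alpha\le F_n(\hat q_n+\eta/2)+\delta,$$
and so $\hat q_n+\eta/2\ge r_n$. By (4.15), $P(\|ZT_n\|\le r_n+\eta/2)\ge1-\alpha-\delta-o(1)$. Letting $\delta\downarrow0$ completes the proof. $\square$
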